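\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ev}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\sk}{\mathfrak{s}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\Fr}{\mathrm{F}}
\newcommand{\OPTQ}{\mathrm{OPTQ}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\relu}{ReLU}
\newcommand{\vq}{\bm{q}}
\newcommand{\vr}{\bm{r}}
\newcommand{\vu}{\bm{u}}
\newcommand{\vv}{\bm{v}}
\newcommand{\vw}{\bm{w}}
\newcommand{\vx}{\bm{x}}
\newcommand{\mE}{\mathbf{E}}
\newcommand{\mG}{\mathbf{G}}
\newcommand{\mH}{\mathbf{H}}
\newcommand{\hH}{\widehat{\mathbf{H}}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mQ}{\mathbf{Q}}
\newcommand{\mV}{\mathbf{V}}
\newcommand{\mW}{\mathbf{W}}
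\newcommand{\mX}{\mathbf{X}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\mZ}{\mathbf{Z}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\title{Whole-network generalization of OPTQ\\ and the role of randomized rounding}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
OPTQ quantizes all the layers of a network with one calibration set, while its generalization theory treats a single linear layer with independent inputs. We determine, up to logarithmic factors, how many calibration samples are needed before the calibration loss of the \emph{whole} quantized network controls its test loss. For $L$ layers of width $N$ with strong regularization, the answer is $LN^2$ for deterministic OPTQ, $LN^{5/3}$ for stochastic OPTQ, and $LN^{3/2}$ when the rounding uses a triangular dither. The upper bounds hold for every architecture, data distribution and bounded loss, and contain no Lipschitz constants. They are matched, including in their dependence on the regularization parameter $\lambda$, by ReLU networks whose quantized versions are exact on the calibration set and wrong on new inputs. Finally, we show that running OPTQ on a subsample chosen separately for each layer lowers the requirement to $LN$, and that no quantizer with the one-layer guarantee of stochastic OPTQ can do better.
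\end{abstract}

\section{Introduction}

Post-training quantization replaces the weights of a trained network by points of a coarse grid, guided by a small calibration set. The standard algorithm is OPTQ, also called GPTQ \citep{frantar}. Its error on one layer with a given input Gram matrix is now well understood \citep{quip,zhang,watersic}, and the propagation of quantization errors through several layers has also been studied \citep{spfq,guo}.

Less is known about the passage from calibration data to new data. \citet{lybrand} prove a generalization bound for a greedy quantizer applied to the first layer. \citet{discquant} treat the first-order Taylor expansion of a whole network, for a different algorithm. The closest work to ours is that of \citet{george}. They show that the regularized calibration error of a linear layer controls its population error once $\lambda\gtrsim R^2\log N$, where $R$ bounds the inputs. They also show that stochastic OPTQ is safe on every test distribution once $\lambda$ is comparable to the squared column norms of the calibration matrix.

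Two obstacles separate those results from a guarantee for a network. First, the loss of a network is a nonlinear function of the errors of all its neurons, so many small amounts of overfitting can combine into a large one. Second, OPTQ normally computes the inputs of a layer with the layers it has already quantized. These depend on the whole calibration set, so the rows of the calibration matrix are independent only in the first layer. Counting the possible outputs avoids both obstacles, but requires as many samples as there are weights.

We determine when this count can be improved, and by how much. The table gives the number of samples that is necessary and sufficient, in the worst case and up to logarithms, for $L\le N$ layers of width $N$. Here $\lambda=\max_i\|\mX_i\|^2/\rho$ with $1\le\rho\le N$, where $\mX_i$ is the $i$-th column of the layer's calibration matrix.
\begin{center}
\begin{tabular}{lll}
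\toprule
Algorithm & Samples & Upper and lower bound\\
\midrule
Deterministic OPTQ & $LN^2$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\
Stochastic OPTQ & $LN^{5/3}\rho^{1/3}$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\
OPTQ with triangular dither & $LN^{3/2}\rho^{1/2}$ & Theorems \ref{thm:upper} and \ref{thm:lower}\\
Best quantizer with guarantee \eqref{eq:guarantee} & $LN$ & Theorems \ref{thm:sketch} and \ref{thm:all}\\
\bottomrule
\end{tabular}
\end{center}
The one-layer calibration bounds of the first three algorithms differ only by constants, yet their sample complexities on networks differ by powers of $N$.

The main idea of the upper bounds is that randomized OPTQ on the full calibration set is close in likelihood to the same algorithm on a small reweighted subset. The subset is found by leverage score sampling \citep{spielman}. We then combine sample compression \citep{littlestone} with a change of measure, in the spirit of \citet{laviolette}. That description length and compression survive adaptive reuse of data is known from \citep{dwork,cummings}. The square-root saving for the triangular dither parallels the one obtained from smooth noise in adaptive data analysis \citep{bassily}. The exponent $5/3$ arises because ordinary stochastic rounding has no noise at the grid points. In the lower bounds, OPTQ is made to store a random graph, and the next layers read it back with a correlation test of the kind used in tracing attacks \citep{tracing}.

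\subsection{Notation}

We write $[m]=\{1,\dots,m\}$. Bold letters denote vectors and matrices, $\mX_i$ is the $i$-th column of $\mX$, and $\bm e^{(i)}$ is a standard basis vector. The subvectors $\vu_{<i}$ and $\vu_{\ge i}$ have the obvious meaning. The Euclidean, Frobenius and operator norms are $\|\cdot\|$, $\|\cdot\|_\Fr$ and $\|\cdot\|_\op$, and $\preceq$ is the Loewner order. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. All functions are assumed measurable.

\section{Setting}

As in \citep{george}, the alphabet is $\delta\Z$, so there is no clipping. The grids and the order of the coordinates are fixed in advance.

\subsection{OPTQ}

Let $\mH\in\R^{N\times N}$ be positive definite. Let $\vv^{(i)}$ minimize $\vv^\T\mH\vv$ subject to $\vv_{<i}=0$ and $v_i=1$, and call the minimum value $\pi_i$ the $i$-th \emph{pivot}. Given $\vw\in\R^N$, OPTQ computes for $i=1,\dots,N$
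\[
t_i=w_i+\sum_{j<i}\alpha_jv^{(j)}_i,\qquad
q_i=\delta\Big\lfloor \frac{t_i}{\delta}+U_1+\dots+U_k+\frac12\Big\rfloor,\qquad
\alpha_i=q_i-t_i .
\]
Here $U_1,\dots,U_k$ are independent and uniform on $[-1/2,1/2]$, and are drawn afresh for each weight. We call this algorithm $\OPTQ_k$. The case $k=0$ is deterministic OPTQ. The case $k=1$ is exactly the stochastic OPTQ of \citep{quip,zhang,george}. The case $k=2$ uses the classical triangular dither \citep{wannamaker}.

In all three cases $|\alpha_i|\le3\delta/2$. For $k\ge1$ the $\alpha_i$ are martingale differences. For $k=1$ their conditional variance is $p(1-p)\delta^2$, where $p$ is the fractional part of $t_i/\delta$. For $k=2$ it is $(1/12+1/6)\delta^2=\delta^2/4$.

The optimality conditions give $(\mH\vv^{(i)})_{>i}=0$ and $(\mH\vv^{(i)})_i=\pi_i$. Hence the $\vv^{(i)}$ are $\mH$-orthogonal. With $\vr=\vq-\vw$, we obtain the standard identities (see \citep{zhang})
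\begin{equation}\label{eq:basic}
\vr=\sum_i\alpha_i\vv^{(i)},\qquad
\vr^\T\mH\vr=\sum_i\alpha_i^2\pi_i,\qquad
\mH^{-1}=\sum_i\frac{\vv^{(i)}\vv^{(i)\T}}{\pi_i}.
\end{equation}
Each $\pi_i$ lies between the smallest eigenvalue of $\mH$ and $H_{ii}$. Moreover,
\begin{equation}\label{eq:target}
t_i=w_i+u_i,\quad\text{where $\vu$ is the unique vector with } \vu_{<i}=\vr_{<i}\text{ and }(\mH\vu)_{\ge i}=0,
\end{equation}
namely $\vu=\sum_{j<i}\alpha_j\vv^{(j)}$. Equation \eqref{eq:target} defines the \emph{target} $t_i$ for any positive definite $\mH$ and any prefix $\vq_{<i}$.

\subsection{Quantizing a network}

A network has weight matrices $\mW^{(\ell)}\in\R^{N_\ell\times n_\ell}$ for $\ell\in[L]$, each with its own step $\delta_\ell$. The number of weights is $P=\sum_\ell N_\ell n_\ell$. Write $\mQ=(\mQ^{(1)},\dots,\mQ^{(L)})$ for the quantized matrices. On a data point $z$, which may include a label, layer $\ell$ receives a matrix $\phi_\ell(z;\mQ)$ with $N_\ell$ columns and one row per token. Our only assumption on the architecture is that $\phi_\ell$ depends on $\mQ$ through $\mQ^{(1)},\dots,\mQ^{(\ell-1)}$ alone.

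The calibration set $S=(z_1,\dots,z_m)$ and the test point $z$ are i.i.d.\ from an arbitrary distribution. For $\ell=1,\dots,L$ in turn, we stack the matrices $\phi_\ell(z_j;\mQ)$, $j\in[m]$, into $\mX^{(\ell)}$ and set
\[
\mH^{(\ell)}=\mX^{(\ell)\T}\mX^{(\ell)}+\lambda_\ell\mI .
\]
We then apply $\OPTQ_k$ with this matrix to every column of $\mW^{(\ell)}$. The parameter $\lambda_\ell$ may be any function of $\mX^{(\ell)}$ satisfying
\[
\Gamma^{-1}\|\mX^{(\ell)}\|_\Fr^2\le\lambda_\ell\le\Gamma\|\mX^{(\ell)}\|_\Fr^2
\]
for a fixed $\Gamma\ge1$, except that $\lambda_\ell=1$ if $\mX^{(\ell)}=0$. The rules of \citep{frantar,george} satisfy this with $\Gamma$ polynomial in the dimensions, and $\Gamma$ will appear only in a logarithm.

\section{Main results}

Our bounds use two quantities that are computed during the run:
\[
\rho_\ell=1+\frac{\max_i\|\mX^{(\ell)}_i\|^2}{\lambda_\ell},\qquad
d_\ell=\max\Big\{1,\ \tr\big(\mX^{(\ell)\T}\mX^{(\ell)}(\mH^{(\ell)})^{-1}\big)\Big\}\le N_\ell .
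\]
The first bounds the ratio $\max_i\pi_i/\lambda$ that appears in \citep[Corollary 3.4]{george}. The second is the effective dimension of the activations. Define the \emph{capacity}
\begin{equation}\label{eq:kappa}
\kappa_k=\sum_{\ell=1}^L\kappa_{k,\ell},\qquad
\kappa_{k,\ell}=(N_\ell n_\ell)^{\frac{2}{k+2}}\Big(\frac{\rho_\ell d_\ell^2}{N_\ell}\Big)^{\frac{k}{k+2}} .
\end{equation}
Explicitly, $\kappa_0=P$, $\kappa_1=\sum_\ell(\rho_\ell N_\ell n_\ell^2d_\ell^2)^{1/3}$ and $\kappa_2=\sum_\ell d_\ell\sqrt{\rho_\ell n_\ell}$. Throughout, $\epsilon\in(0,1)$ and $\Lambda=\log(8mP\Gamma/\epsilon)$.

\begin{theorem}\label{thm:upper}
Let $k\in\{0,1,2\}$ and $\eta\in(0,1]$, and let $f(\mQ,z)$ be any function with values in $[0,1]$. With probability at least $1-\epsilon$ over the calibration set and the rounding, the output $\mQ$ of $\OPTQ_k$ satisfies
\begin{equation}\label{eq:upper}
\ev_z f(\mQ,z)\le\frac{1+\eta}{m}\sum_{j=1}^mf(\mQ,z_j)+\frac{C\Lambda^2\kappa_k}{\eta\, m}.
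\end{equation}
\end{theorem}

For example, $f$ can be the classification error of the quantized network, or the indicator that its prediction differs from that of the original network. The case $k=0$ is the usual counting bound and is included for comparison. The new cases are $k=1$ and $k=2$.

The same proof extends the comparison inequality of \citep{george} to layers whose inputs have been made dependent by reuse of the calibration set.

\begin{theorem}\label{thm:hessian}
Suppose every $\phi_\ell(z;\mQ)$ is a single row of norm at most $R$. With probability at least $1-\epsilon$, the output of $\OPTQ_k$ satisfies, for all $\ell$ and all $\vr\in\R^{N_\ell}$,
\[
\ev_z|\phi_\ell(z;\mQ)\vr|^2\le\frac2m\Big(\|\mX^{(\ell)}\vr\|^2+C\Lambda^2R^2\kappa_k\|\vr\|^2\Big).
\]
\end{theorem}

Deterministic OPTQ also beats the counting bound when the weights are in a generic position relative to the grid.

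\begin{theorem}\label{thm:smooth}
Suppose each entry of $\mW^{(\ell)}$ is first perturbed by an independent uniform variable on $[-\delta_\ell/2,\delta_\ell/2]$. Then $\OPTQ_0$ satisfies Theorems \ref{thm:upper} and \ref{thm:hessian} with $\kappa_1$ in place of $\kappa_0$. The probability now includes the perturbation, and $f$ may depend on the perturbed weights.
\end{theorem}

These three theorems are proved in Appendix \ref{app:upper}. Our second main result shows that Theorem \ref{thm:upper} is sharp in the depth, the width, the regularization and the sample size, for each $k$.

\begin{theorem}\label{thm:lower}
Let $k\in\{0,1,2\}$, let $N$ exceed an absolute constant, and let $1\le L\le N$ and $1\le\rho\le N$. Put
\[
M=\Big\lfloor N(\rho/N)^{\frac{k}{k+2}}\big/\lceil\log N\rceil^{5}\Big\rfloor .
\]
There is a ReLU network with skip connections, depth $O(L)$ and width $O(N)$, in which $L$ matrices of size $2N\times N$ are quantized, such that for every $m\ge LNM$ there is a data distribution with the following properties.
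\begin{enumerate}
\item The unquantized network outputs $0$ almost surely.
\item Run $\OPTQ_k$ with $\delta=1$ and $\lambda=\max_i\|\mX_i\|^2/\rho$. With probability at least $1-1/N$, the quantized network $\Phi_{\mQ}$ satisfies
\[
\Phi_{\mQ}(z_1)=\dots=\Phi_{\mQ}(z_m)=0,\qquad \prob_z\big[\Phi_{\mQ}(z)=1\big]\ge\frac{LNM}{2m}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:lower}. For this network $\kappa_k\le4LN^2(\rho/N)^{k/(k+2)}$, so the test error is at least $c\kappa_k/(m\log^5N)$. The other matrices of the network have half-integer entries. For $k\le1$, quantizing them too, with step $1/2$, would leave them unchanged.

If $\Phi_{\mQ}$ is fed into one more layer, that layer has calibration matrix zero and population second moment at least $LNM/(2m)$. Thus the term $R^2\kappa_k$ in Theorem \ref{thm:hessian} is also necessary up to logarithms, whereas $R^2\log N$ suffices in the first layer. The next corollary shows that this can damage the quantized network itself.

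\begin{corollary}\label{cor:harm}
Let $k\in\{1,2\}$ and $m=LNM$. One linear neuron can be appended to the network of Theorem \ref{thm:lower} so that the expected squared test error of the output is at least $N/9$ if this neuron reuses the calibration set, and at most $2$ if it uses $m$ fresh samples.
\end{corollary}

\begin{proof}
The network constructed in Appendix \ref{app:lower} has $\Phi_{\mQ}\in\{0,1\}$. Give the neuron the input $\vx=(\Phi_{\mQ}\bm1,(1-\Phi_{\mQ})\bm1)\in\R^{2N}$ and weights all equal to $1/2$. Take $\delta=1$ and $\lambda=\max_i\|\mX_i\|^2\in[m/2,m]$. Since $\vx^\T\vw=N/2$ always, the error of the output is $\vx^\T\vr$.

With reuse, on the event of Theorem \ref{thm:lower}, the first $N$ columns of $\mX$ vanish. The first $N$ weights are then rounded independently, each with variance $1/4$. The expected squared error is therefore at least $(1-1/N)\cdot\frac12\cdot\frac N4$.

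With fresh samples, consider one of the two values of $\vx$. If it has probability $p$, it occurs $B\sim\mathrm{Bin}(m,p)$ times. By \eqref{eq:basic}, $\pi_i\le 2m$ and $m\ge N$,
\[
\ev_\alpha|\vx^\T\vr|^2\le\frac{m}{2}\,\vx^\T\mH^{-1}\vx=\frac m2\cdot\frac{N}{BN+\lambda}\le\frac{m}{B+1}.
\]
Since $p\,\ev[m/(B+1)]\le1$, each of the two values contributes at most $1$.
\end{proof}

\section{Choosing \texorpdfstring{$\lambda$}{lambda} and the calibration matrix}

\subsection{Regularization}

Consider $L$ layers of width $N$, let $k\in\{1,2\}$, and suppose $LN^{2-k/(k+2)}\le m\le LN^2$. By Theorems \ref{thm:upper} and \ref{thm:lower}, calibration loss controls test loss for all such networks exactly when, up to logarithms,
\[
\lambda\gg\frac{\max_i\|\mX_i\|^2}{N}\Big(\frac{LN^2}{m}\Big)^{1+2/k}.
\]
Unlike the one-layer recommendations of \citep{frantar,george}, this threshold depends on the depth. Randomization and regularization are both needed. With deterministic rounding, no $\rho\in[1,N]$ improves on the counting bound. With $\rho=N$, neither form of randomized rounding improves on it.

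\subsection{Sketching}

The proof of Theorem \ref{thm:upper} compares OPTQ with a version that sees only a subsample. One can run that version instead. Fix $\gamma\in[1/m,1/2]$. At each layer, \emph{sketched OPTQ} draws the leverage score sample of Lemma \ref{lem:sketch} with $u=12\Lambda/\gamma^2$, and repeats the draw until the conclusions of that lemma hold. This takes at most four draws on average. The resulting matrix $\hH$ is built from $O(\Lambda d_\ell/\gamma^2)$ samples and satisfies $(1-\gamma)\mH\preceq\hH\preceq(1+\gamma)\mH$. The algorithm then runs $\OPTQ_k$ with $\hH$.

The one-layer guarantees are essentially unchanged. The new pivots satisfy $\hat\pi_i\le(1+\gamma)\pi_i$, so \eqref{eq:basic} gives
\[
\vr^\T\mH\vr\le\frac{1+\gamma}{1-\gamma}\sum_i\alpha_i^2\pi_i,\qquad
\sum_i\hat\vv^{(i)}\hat\vv^{(i)\T}\preceq\frac{1+\gamma}{1-\gamma}\big(\max_i\pi_i\big)\mH^{-1}.
\]
In particular, let $k\ge1$ and $\lambda=\max_i\|\mX_i\|^2>0$. By Azuma's inequality, for each fixed $\vx$ and each $\epsilon'\in(0,1)$,
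\begin{equation}\label{eq:guarantee}
|\vx^\T(\vq-\vw)|^2\le K\delta^2\log(2/\epsilon')\;\lambda\,\vx^\T(\mX^\T\mX+\lambda\mI)^{-1}\vx
\end{equation}
with probability at least $1-\epsilon'$, where $K=27$. Stochastic OPTQ satisfies \eqref{eq:guarantee} with $K=4$ by \citep[Theorem 3.3]{george}.

\begin{theorem}\label{thm:sketch}
For each $k\in\{0,1,2\}$, sketched OPTQ satisfies Theorems \ref{thm:upper} and \ref{thm:hessian} with $\gamma^{-2}\sum_\ell d_\ell$ in place of $\kappa_k$.
\end{theorem}

For constant $\gamma$ this is $O(LN)$, whatever the value of $\lambda$. No quantizer with the guarantee \eqref{eq:guarantee} does substantially better.

\begin{theorem}\label{thm:all}
Fix $K\ge1$. Let $N$ be a power of two that is large enough in terms of $K$. Let $L\le N$, $M=\lfloor N/(250K\lceil\log N\rceil)^2\rfloor$ and $m\ge LM$. There are a data distribution and a ReLU network, with $L$ quantized layers of input dimension $N$ and unquantized output $0$, such that the following holds. For any quantizer with values in $\Z^N$ that satisfies \eqref{eq:guarantee} with $\delta=1$, conditionally on the calibration set, with probability at least $1-1/N$ the quantized network outputs $0$ on all calibration points and $\prob_z[\Phi_{\mQ}(z)=1]\ge LM/(2m)$.
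\end{theorem}

Both theorems are proved in Appendix \ref{app:sketch}.

\section{Conclusion}

We have determined the worst-case generalization gap of OPTQ on whole networks up to logarithmic factors. It depends polynomially on the rounding rule and the regularization, and subsampling each layer reduces it to the optimal order. The bounds count independent data points, so they are not numerically informative for a calibration set of a hundred long sequences. The lower bounds, which use specially constructed networks, show that in the model studied here smaller sample sizes can only be justified by further assumptions on the network or the data. Finding such assumptions, and treating clipping, remain open.

\begin{thebibliography}{99}
\bibitem[Bassily et~al.(2016)]{bassily} R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman. Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.
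\bibitem[Chee et~al.(2023)]{quip} J.~Chee, Y.~Cai, V.~Kuleshov, and C.~De~Sa. QuIP: 2-bit quantization of large language models with guarantees. In \emph{NeurIPS}, 2023.
\bibitem[Chee et~al.(2025)]{discquant} J.~Chee, A.~Backurs, R.~Heck, L.~Zhang, J.~Kulkarni, T.~Rothvoss, and S.~Gopi. DiscQuant: A quantization method for neural networks inspired by discrepancy theory. arXiv:2501.06417, 2025.
\bibitem[Cummings et~al.(2016)]{cummings} R.~Cummings, K.~Ligett, K.~Nissim, A.~Roth, and Z.~S. Wu. Adaptive learning with robust generalization guarantees. arXiv:1602.07726, 2016.
\bibitem[Dwork et~al.(2015a)]{dwork} C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth. Generalization in adaptive data analysis and holdout reuse. arXiv:1506.02629, 2015.
\bibitem[Dwork et~al.(2015b)]{tracing} C.~Dwork, A.~Smith, T.~Steinke, J.~Ullman, and S.~Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.
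\bibitem[Frantar et~al.(2023)]{frantar} E.~Frantar, S.~Ashkboos, T.~Hoefler, and D.~Alistarh. OPTQ: Accurate quantization for generative pre-trained transformers. In \emph{ICLR}, 2023.
\bibitem[George and Saab(2026)]{george} E.~George and R.~Saab. Generalization behavior of OPTQ and the role of regularization. arXiv:2609.31560, 2026.
\bibitem[Guo(2026)]{guo} T.~Guo. When does compensating inherited quantization error help? Mean-square guarantees for layer-wise quantization and their limits. arXiv:2610.16020, 2026.
\bibitem[Laviolette and Marchand(2007)]{laviolette} F.~Laviolette and M.~Marchand. PAC-Bayes risk bounds for stochastic averages and majority votes of sample-compressed classifiers. \emph{J. Mach. Learn. Res.}, 8, 2007.
\bibitem[Lifar et~al.(2026)]{watersic} E.~Lifar, S.~Savkin, O.~Ordentlich, and Y.~Polyanskiy. WaterSIC: Information-theoretically (near) optimal linear layer quantization. arXiv:2603.04956, 2026.
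\bibitem[Littlestone and Warmuth(1986)]{littlestone} N.~Littlestone and M.~Warmuth. Relating data compression and learnability. Technical report, UC Santa Cruz, 1986.
\bibitem[Lybrand and Saab(2021)]{lybrand} E.~Lybrand and R.~Saab. A greedy algorithm for quantizing neural networks. \emph{J. Mach. Learn. Res.}, 22, 2021.
\bibitem[Spielman and Srivastava(2011)]{spielman} D.~Spielman and N.~Srivastava. Graph sparsification by effective resistances. \emph{SIAM J. Comput.}, 40, 2011.
\bibitem[Tropp(2012)]{tropp} J.~Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.}, 12, 2012.
\bibitem[Wannamaker et~al.(2000)]{wannamaker} R.~Wannamaker, S.~Lipshitz, J.~Vanderkooy, and J.~Wright. A theory of nonsubtractive dither. \emph{IEEE Trans. Signal Process.}, 48, 2000.
\bibitem[Zhang et~al.(2025)]{zhang} H.~Zhang, S.~Zhang, I.~Colbert, and R.~Saab. Provable post-training quantization: Theoretical analysis of OPTQ and Qronos. arXiv:2508.04853, 2025.
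\bibitem[Zhang and Saab(2023)]{spfq} J.~Zhang and R.~Saab. SPFQ: A stochastic algorithm and its error analysis for neural network quantization. arXiv:2309.10975, 2023.
\end{thebibliography}

\appendix

\section{Proof of Theorems \ref{thm:upper}, \ref{thm:hessian} and \ref{thm:smooth}}\label{app:upper}

By rescaling the weights we may take every $\delta_\ell=1$. We drop the index $\ell$ when discussing one layer. By \eqref{eq:basic}, $\lambda\|\vr\|^2\le\frac94N\rho\lambda$, and $\rho\le2\Gamma$. Thus each quantized weight lies within $\frac32\sqrt{2N\Gamma}$ of the original weight. We call the set of such integers the \emph{range} of the weight. It does not depend on the data and has at most $e^\Lambda$ elements.

\subsection{Sketches}

Let $\mG_j=\phi(z_j;\mQ)^\T\phi(z_j;\mQ)$, so that $\mH=\sum_j\mG_j+\lambda\mI$. Let $J=\lceil e^{6\Lambda}\rceil$. A \emph{sketch} $\sk$ of size $|\sk|\ge0$ consists of a list of $|\sk|$ pairs $(j,c_j)\in[m]^2$, an index $j_*\in[m]$, and an integer $i_*\in[J^2]$. It defines the positive definite matrix
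\[
\hH=\sum_{(j,c_j)\in\sk}c_j\mG_j+\frac{i_*}{J}(\tr\mG_{j_*})\,\mI,
\]
with the convention that $\hH=\mI$ if $\mG_{j_*}=0$. The numbers $\omega(\sk)=2^{-|\sk|-1}m^{-2|\sk|-1}J^{-2}$ sum to one over all sketches, and
\begin{equation}\label{eq:omega}
\log(1/\omega(\sk))\le C\Lambda(|\sk|+1).
\end{equation}

\begin{lemma}\label{lem:sketch}
Let $0<\gamma\le1/2$ and $12\Lambda/\gamma^2\le u\le e^{8\Lambda}$. There is a sketch for which $\mY=\mH^{-1/2}(\hH-\mH)\mH^{-1/2}$ satisfies
\[
|\sk|\le12ud,\qquad\|\mY\|_\op\le\gamma,\qquad\|\mY\|_\Fr^2\le9d/u .
\]
The random sketch in the proof has these properties with probability at least $1/4$.
\end{lemma}

\begin{proof}
If $\mX=0$, any sketch of size zero has $\hH=\mH$. Otherwise let $\mathbf B_j=\mH^{-1/2}\mG_j\mH^{-1/2}$ and $h_j=\tr\mathbf B_j$. Then $\sum_jh_j\le d$ and $\sum_j\mathbf B_j\preceq\mI$. Put
\[
c_j=\min\big\{m,\max\{1,\lfloor1/(uh_j)\rfloor\}\big\},
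\]
with $c_j=m$ if $h_j=0$. Include each pair $(j,c_j)$ independently with probability $1/c_j\le2uh_j+1/m$. The expected size is at most $3ud$.

Let $\xi_j$ be the indicator of inclusion, and let $\mY_0=\sum_j(\xi_jc_j-1)\mathbf B_j$. The summands are independent and centered. A summand vanishes if $c_j=1$, and otherwise $c_jh_j\le1/u$. Hence every summand has norm at most $1/u$, and
\[
\ev\mY_0^2=\sum_j(c_j-1)\mathbf B_j^2\preceq\frac1u\sum_j\mathbf B_j .
\]
This gives $\ev\|\mY_0\|_\Fr^2\le d/u$ and $\|\ev\mY_0^2\|_\op\le1/u$.

The matrix Bernstein inequality \citep[Theorem 1.4]{tropp} states that a sum of independent centered symmetric $N\times N$ matrices, each of norm at most $b$, whose variances sum to a matrix of norm at most $v$, has norm at least $t$ with probability at most $2N\exp(-t^2/(2v+2bt/3))$. Therefore
\[
\prob[\|\mY_0\|_\op\ge\gamma/2]\le2Ne^{-u\gamma^2/12}\le1/4 .
\]
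With two applications of Markov's inequality, we see that with probability at least $1/4$ we have $|\sk|\le12ud$, $\|\mY_0\|_\op\le\gamma/2$ and $\|\mY_0\|_\Fr\le2\sqrt{d/u}$.

Finally, let $j_*$ maximize $\tr\mG_j$. Then $\lambda/\tr\mG_{j_*}\in[1/\Gamma,m\Gamma]$. The choice $i_*=\lceil J\lambda/\tr\mG_{j_*}\rceil$ reproduces $\lambda$ with relative error at most $\Gamma/J\le e^{-5\Lambda}$. Since $\lambda\mH^{-1}\preceq\mI$,
\[
\|\mY-\mY_0\|_\Fr\le\sqrt Ne^{-5\Lambda}\le e^{-4\Lambda}\le\min\{\gamma/2,\sqrt{d/u}\}.\qedhere
\]
\end{proof}

\subsection{Stability of the rounding}

The next lemma measures how far a sketch moves the targets. Both targets are evaluated at the \emph{same} quantized prefix, so differences between rounding decisions never have to be propagated.

\begin{lemma}\label{lem:perturb}
Suppose $\|\mY\|_\op\le1/2$. Run OPTQ with $\mH$, and let $\hat t_i$ be the target that \eqref{eq:target} assigns to $\hH$ and the prefix $\vq_{<i}$ of this run. There are numbers $\Delta_{ij}$, depending only on $\mH$ and $\hH$, such that
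\[
\hat t_i-t_i=\sum_{j<i}\Delta_{ij}\alpha_j,\qquad\sum_{i}\sum_{j<i}\Delta_{ij}^2\le4\rho\|\mY\|_\Fr^2 .
\]
\end{lemma}

\begin{proof}
Use hats for the objects associated with $\hH$, and let $\mathbf D=\hH-\mH$. Let $\vu$ and $\hat\vu$ be the vectors in \eqref{eq:target}. Since $\hat\vv^{(i)}$ vanishes before coordinate $i$, we have $\hat\vv^{(i)\T}\hH\hat\vu=0=\hat\vv^{(i)\T}\mH\vu$. Since $\hat\vu-\vu$ also vanishes before coordinate $i$,
\[
\hat\pi_i(\hat t_i-t_i)=\hat\vv^{(i)\T}\hH(\hat\vu-\vu)=-\hat\vv^{(i)\T}\mathbf D\vu .
\]
So we may take $\Delta_{ij}=-\hat\vv^{(i)\T}\mathbf D\vv^{(j)}/\hat\pi_i$. Now $\pi_j\le\rho\lambda$, $\hat\pi_i\ge\lambda/2$ and $\hH^{-1}\preceq2\mH^{-1}$. By \eqref{eq:basic},
\[
\sum_i\sum_{j<i}\Delta_{ij}^2\le2\rho\sum_{i,j}\frac{(\hat\vv^{(i)\T}\mathbf D\vv^{(j)})^2}{\hat\pi_i\pi_j}
=2\rho\tr(\hH^{-1}\mathbf D\mH^{-1}\mathbf D)\le4\rho\|\mY\|_\Fr^2.\qedhere
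\]
\end{proof}

The dependence on $k$ comes from the following lemma, a version of the standard comparison between bounded likelihood ratios and Hellinger distance.

\begin{lemma}\label{lem:renyi}
Let $k\in\{1,2\}$. Let $p$ and $\hat p$ be the laws of the rounded value at targets $t$ and $\hat t$. Let $\nu$ be uniform on a set of at most $e^\Lambda$ integers that contains the support of $p$. Put $\tilde p=(1-e^{-\Lambda})\hat p+e^{-\Lambda}\nu$ and $\theta=1/(2\Lambda)$. For an absolute constant $C_0$,
\[
\ev_{q\sim p}\big(p(q)/\tilde p(q)\big)^\theta\le1+C_0\big(|t-\hat t|^k+e^{-\Lambda}\big).
\]
\end{lemma}

\begin{proof}
The ratio $p/\tilde p$ is at most $e^{2\Lambda}=e^{1/\theta}$. For $0\le x\le e^{1/\theta}$,
\[
x^{1+\theta}-1-(1+\theta)(x-1)\le11(\sqrt x-1)^2 .
\]
Indeed, for $x\le4$ the bound $x^\theta\le1+\theta(x-1)$ shows that the left side is at most $(x-1)^2\le9(\sqrt x-1)^2$. For $x\ge4$ it is at most $ex\le4e(\sqrt x-1)^2$. Substituting $x=p/\tilde p$ and averaging under $\tilde p$ gives
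\[
\ev_{p}(p/\tilde p)^\theta-1\le11\big\|\sqrt p-\sqrt{\tilde p}\big\|^2\le22\big\|\sqrt p-\sqrt{\hat p}\big\|^2+44e^{-\Lambda}.
\]

For $k=1$, using the same dither at both targets shows that $\|\sqrt p-\sqrt{\hat p}\|^2\le\|p-\hat p\|_1\le2|t-\hat t|$.

For $k=2$ we have $p(q)=B(q-t)$, where $B(x)=3/4-x^2$ for $|x|\le1/2$, $B(x)=(3/2-|x|)^2/2$ for $1/2\le|x|\le3/2$, and $B=0$ elsewhere. The function $\sqrt B$ is $2^{-1/2}$-Lipschitz, and at most six integers contribute. Hence $\|\sqrt p-\sqrt{\hat p}\|^2\le3|t-\hat t|^2$.
\end{proof}

\subsection{A transfer principle}

We now show that a concentration inequality for fixed $\mQ$ also holds for the output of OPTQ, at a cost governed by the capacity.

\begin{proposition}\label{prop:transfer}
Let $F(\mQ,T,S)\ge0$ satisfy $\ev[F(\mQ,T,S)\mid(z_j)_{j\in T}]\le1$ for every fixed $\mQ$ and every fixed $T\subseteq[m]$. With probability at least $1-\epsilon$, for the output $\mQ$ of $\OPTQ_k$ there is a set $T$ such that
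\[
|T|\le C\Lambda^2\kappa_k\qquad\text{and}\qquad\log F(\mQ,T,S)\le C\Lambda^2\kappa_k .
\]
\end{proposition}

\begin{proof}
For $k=0$ take $T=\emptyset$, sum $F$ over the at most $e^{P\Lambda}$ values of $\mQ$ whose entries lie in their ranges, and apply Markov's inequality. Now let $k\in\{1,2\}$. List all $P$ weights by layer, then by column, then by coordinate.

\emph{Step 1: reference distributions.} Given $S$, the probability of an output is $\mu_S(\mQ)=\prod p(q)$. The product runs over the weights, and $p$ is the law of each weight given the earlier ones.

For a fixed sequence of sketches $\sk=(\sk_1,\dots,\sk_L)$, define $\tilde\mu_\sk(\mQ)=\prod\tilde p(q)$, with $\tilde p$ as in Lemma \ref{lem:renyi}. Here $\nu$ is uniform on the range of the weight. The target $\hat t$ in layer $\ell$ is computed from the matrix $\hH$ given by $\sk_\ell$ and the activations $\phi_\ell(z_j;\mQ)$. Each factor is a probability distribution determined by the earlier entries of $\mQ$, so $\tilde\mu_\sk$ is a probability distribution. It depends on $S$ only through the samples in the set $T(\sk)$ of indices named in the sketches. With $\omega(\sk)=\prod_\ell\omega(\sk_\ell)$, conditioning on these samples gives
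\begin{equation}\label{eq:evalue}
\ev_S\sum_\sk\sum_{\mQ}\omega(\sk)\,\tilde\mu_\sk(\mQ)\,F(\mQ,T(\sk),S)\le1 .
\end{equation}

\emph{Step 2: choice of sketches.} By \eqref{eq:kappa}, $d_\ell\le\kappa_{k,\ell}\le e^\Lambda$. So Lemma \ref{lem:sketch} applies with $\gamma=1/2$ and $u=48\Lambda\kappa_{k,\ell}/d_\ell$. Let $\sk^*_\ell$ be the first sketch, in a fixed enumeration, that satisfies its conclusions. This is a function of $S$ and $\mQ^{(1)},\dots,\mQ^{(\ell-1)}$. Put $T=T(\sk^*)$. Since $|\sk_\ell^*|\le576\Lambda\kappa_{k,\ell}$, \eqref{eq:omega} gives
\begin{equation}\label{eq:cost}
|T|\le C\Lambda\kappa_k,\qquad\log(1/\omega(\sk^*))\le C\Lambda^2\kappa_k .
\end{equation}
Keeping only the term $\sk=\sk^*(S,\mQ)$ in \eqref{eq:evalue}, we see that $\omega(\sk^*)\tilde\mu_{\sk^*}(\mQ)F(\mQ,T,S)/\mu_S(\mQ)$ has expectation at most one in the actual run. Hence, with probability at least $1-\epsilon/3$,
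\begin{equation}\label{eq:markov}
\log F(\mQ,T,S)\le\log\frac1{\omega(\sk^*)}+\log\frac{\mu_S(\mQ)}{\tilde\mu_{\sk^*}(\mQ)}+\Lambda .
\end{equation}

\emph{Step 3: the likelihood ratio.} Condition on $S$. The sketch $\sk_\ell^*$ is determined before layer $\ell$ is rounded. By Lemma \ref{lem:renyi}, the partial products of
\[
\big(p(q)/\tilde p(q)\big)^\theta\exp\big(-C_0(|t-\hat t|^k+e^{-\Lambda})\big)
\]
therefore form a nonnegative supermartingale. Since $Pe^{-\Lambda}\le1$, with probability at least $1-\epsilon/3$,
\begin{equation}\label{eq:llr}
\log\frac{\mu_S(\mQ)}{\tilde\mu_{\sk^*}(\mQ)}\le2\Lambda\Big(C_0\sum_{\text{weights}}|t-\hat t|^k+C_0+\Lambda\Big).
\end{equation}

Given the earlier layers, the numbers $\Delta_{ij}$ of Lemma \ref{lem:perturb} are fixed, and the $\alpha_j$ are martingale differences bounded by $3/2$. By Azuma's inequality,
\[
|t_i-\hat t_i|^2\le\tfrac92\Lambda\sum_{j<i}\Delta_{ij}^2
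\]
holds for all $P$ weights, except with probability $2Pe^{-\Lambda}\le\epsilon/4$. On this event, each column of layer $\ell$ satisfies
\[
\sum_i|t_i-\hat t_i|^2\le\frac92\Lambda\cdot4\rho_\ell\cdot\frac{9d_\ell}{u}\le\frac{4\rho_\ell d_\ell^2}{\kappa_{k,\ell}} .
\]
By H\"older's inequality and \eqref{eq:kappa}, the contribution of layer $\ell$ to the sum in \eqref{eq:llr} is at most
\[
n_\ell N_\ell\Big(\frac{4\rho_\ell d_\ell^2}{N_\ell\,\kappa_{k,\ell}}\Big)^{k/2}=2^k\kappa_{k,\ell}.
\]
Combining this with \eqref{eq:cost}, \eqref{eq:markov}, \eqref{eq:llr} and $\kappa_k\ge1$ completes the proof.
\end{proof}

\subsection{Proofs of the theorems}

Let $\mathcal B=C\Lambda^2\kappa_k$ be the bound in Proposition \ref{prop:transfer}.

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\bar f=\ev_zf(\mQ,z)$. For fixed $\mQ$ we have $\ev_z e^{-\eta f}\le1-\eta(1-\eta/2)\bar f$. So Proposition \ref{prop:transfer} applies to
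\[
F=\exp\Big(\eta\sum_{j\notin T}\big((1-\eta/2)\bar f-f(\mQ,z_j)\big)\Big).
\]
It gives $(m-|T|)(1-\eta/2)\bar f\le\sum_{j=1}^mf(\mQ,z_j)+\mathcal B/\eta$. Now use $|T|\bar f\le\mathcal B$ and $(1-\eta/2)^{-1}\le1+\eta$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:hessian}]
Fix $\mQ$, $T$ and $\ell$, and let $\bm\Sigma=\ev_z[\phi_\ell^\T\phi_\ell]$. The rows indexed by $j\notin T$ are i.i.d.\ and have norm at most $R$. By \citep[Theorem 3.1]{george}, for each $x>0$,
\[
(m-|T|)\bm\Sigma\preceq2\Big(\sum_{j\notin T}\mG_j+8R^2(x+\log N_\ell)\mI\Big)
\]
with probability at least $1-e^{-x}$. Let $x_\ell$ be the least positive integer $x$ for which this inequality holds. Then $\ev e^{x_\ell/2}\le\sum_{x\ge1}e^{x/2}e^{1-x}\le5$. Apply Proposition \ref{prop:transfer} to $F=(5L)^{-1}\sum_\ell e^{x_\ell/2}$. It gives $x_\ell\le2\mathcal B+2\log(5L)$ for all $\ell$. It remains to add the inequality $|T|\bm\Sigma\preceq\mathcal BR^2\mI$.
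\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:smooth}]
We repeat the proof of Proposition \ref{prop:transfer}, with the sketches chosen as for $k=1$. Now $p$ and $\hat p$ are the point masses at the integers nearest to $t$ and $\hat t$. Steps 1 and 2 hold conditionally on the perturbation, which is independent of $S$.

In Step 3, reveal the perturbations one weight at a time. Given the past, $t_i$ is uniform modulo $1$, while $\hat t_i-t_i$ is already determined, by Lemma \ref{lem:perturb}. So the $\alpha_i$ are bounded martingale differences, and the two targets round differently with conditional probability at most $|t_i-\hat t_i|$. The ratio $p(q)/\tilde p(q)$ is at most $e^{2\Lambda}$ in that case, and at most $(1-e^{-\Lambda})^{-1}$ otherwise. Its $\theta$-th power thus has conditional mean at most $1+2e^{-\Lambda}+e|t_i-\hat t_i|$. This replaces Lemma \ref{lem:renyi}. The rest of Step 3 and the two preceding proofs are unchanged.
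\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

Let $g=\lceil\log N\rceil$, and let $s$ be the least even integer with $s^2\ge g^8\rho$, so that $s^2\le2g^8\rho$. Put
\[
\beta=\frac{s}{g^8M},\qquad\sigma=\beta\sqrt{gM},\qquad\zeta=16g^{-8}.
\]
Since $M\ge\max\{\rho,\sqrt N\}/(2g^5)$, for large $N$ we have
\begin{equation}\label{eq:params}
\frac1N\le\frac{\sqrt\rho}{g^4M}\le\beta\le\sigma\le\frac2g .
\end{equation}
We will discard $O(N^3)$ events, each of probability at most $2e^{-cg^2}$. Their total probability is less than $1/N$.

\subsection{The data}

With probability $LNM/m$, the input $z=(\ell,a,b)$ is uniform on $[L]\times[N]\times[N]$. Otherwise $z=(0,0,0)$. The output of the network is the sum of the outputs of $L$ blocks. Block $\ell$ is \emph{active} if the first coordinate of $z$ equals $\ell$. Its quantized matrix receives the vector
\[
\vx=(s\bm e^{(a)},-\bm e^{(b)})\in\R^{2N}
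\]
if the block is active, and $0$ otherwise. We call the two halves of the coordinates $A$ and $B$, and index them by $a$ and $b$ respectively.

Fix a block. Let $E_{ab}$ be the number of calibration points equal to $(\ell,a,b)$, and call $(a,b)$ an \emph{edge} if $E_{ab}\ge1$. Let $D_a$ and $D'_b$ be the row and column sums of $\mE$. These are binomial with mean $M$, and $\prob[E_{ab}\ge g]\le(M/N)^g\le g^{-5g}$. The latter bound is smaller than any power of $1/N$, so we may discard these $LN^2$ events as well. By Chernoff's inequality we may thus assume
\[
M/2\le D_a,D'_b\le2M,\qquad E_{ab}\le g\qquad\text{for all }a,b.
\]
In particular, at least half of the pairs $(a,b)$ are not edges.

We will construct the block so that it outputs $0$ when it is unquantized or inactive, and outputs the indicator of $E_{ab}=0$ when it is quantized and active. This proves the theorem. From now on we condition on $S$.

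\subsection{The run of OPTQ}

We have $\lambda=s^2\max_aD_a/\rho\in[g^8M/2,4g^8M]$ and
\[
\mH=\begin{pmatrix}\diag(s^2D_a+\lambda)&-s\mE\\-s\mE^\T&\diag(D'_b+\lambda)\end{pmatrix}.
\]
The lower right block is diagonal, so \eqref{eq:target} gives
\begin{equation}\label{eq:tb}
t_b=w_b+\beta_b\sum_aE_{ab}r_a,\qquad\beta_b=\frac{s}{D'_b+\lambda}\in[\beta/5,2\beta].
\end{equation}

Next we show that the coordinates in $A$ hardly interact. If $(\mH\vu)_B=0$, then eliminating $\vu_B$ gives $(\mH\vu)_a=(s^2D_a+\lambda)(\vu_A-\mZ\vu_A)_a$, where
\[
\mZ=\diag\Big(\frac{s^2}{s^2D_a+\lambda}\Big)\,\mE\diag(D'_b+\lambda)^{-1}\mE^\T .
\]
The matrix $\mZ$ is nonnegative, and its row and column sums are at most $(2/M)(4M^2/\lambda)\le\zeta$.

Let $\mV$ be the $N\times N$ matrix with columns $\vv^{(i)}_A$, $i\in A$, so that $\vr_A=\mV\bm\alpha_A$. It is unit lower triangular, and $V_{ji}=(\mZ\mV)_{ji}$ for $j>i$. Thus $|\mV-\mI|\le\mZ|\mV|$ entrywise. It follows that the absolute row and column sums of $\mV-\mI$ are at most $\zeta/(1-\zeta)\le2\zeta$. In particular,
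\begin{equation}\label{eq:ta}
\|\mV\|_\op\le2,\qquad|t_a-w_a|=\big|((\mV-\mI)\bm\alpha_A)_a\big|\le3\zeta .
\end{equation}
Below, $y_1,\dots,y_N$ denote the outputs of the $N$ neurons (columns) of the matrix.

\subsection{Deterministic rounding}

Let $k=0$. Give neuron $j$ the weights $\vw_A=-\bm e^{(j)}/4$ and $w_b=1/2-\beta/40$ for all $b$. By \eqref{eq:ta}, $\vq_A=0$, so $\vr_A=\bm e^{(j)}/4$. By \eqref{eq:tb}, $q_b\ge1$ if $(j,b)$ is an edge, and $q_b=0$ otherwise. Let the block output
\[
\sum_{j=1}^N\relu\big(y_j+\mathbf 1\{\text{the block is active and }a=j\}\big).
\]
Both before and after quantization, every $y_j$ is nonpositive. So only the term $j=a$ of an active block can contribute. Before quantization $y_a\le-s/4\le-1$, and the output is $0$. After quantization $y_a=-q_b$, and the output is the indicator of $E_{ab}=0$.

\subsection{Randomized rounding}

Let $k\in\{1,2\}$. Give every neuron the weights $w_a=1/2$ and $w_b=0$. Given $S$, the $N$ quantized neurons are i.i.d. We first study one of them.

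By \eqref{eq:ta}, $q_a\in\{-1,0,1,2\}$ and $\Omega_a:=\ev\alpha_a^2\in[1/5,1/4]$. The matrix $\ev\vr_A\vr_A^\T=\mV\diag(\Omega_a)\mV^\T$ differs from $\diag(\Omega_a)$ by a matrix with absolute row sums at most $((1+2\zeta)^2-1)/4\le2\zeta$. Since $\alpha_b$ is conditionally centered, \eqref{eq:tb} yields
\[
\big|\ev[r_aq_b]-\beta_b\Omega_aE_{ab}\big|\le2\beta_b\zeta g .
\]
For large $N$, therefore,
\begin{equation}\label{eq:signal}
\ev[r_aq_b]\ge\beta/30\ \text{ on edges},\qquad\ev[r_aq_b]\le\beta/120\ \text{ on non-edges}.
\end{equation}

We also have $t_b=\langle\beta_b\mV^\T\mE_b,\bm\alpha_A\rangle$, and the coefficient vector has norm at most $4\beta\sqrt{2gM}\le6\sigma$. Hence $\ev t_b^2\le9\sigma^2$. By Azuma's inequality and \eqref{eq:params},
\begin{equation}\label{eq:tail}
\prob[|q_b|>2]\le\prob[|t_b|>1/2]\le2e^{-cg^2}.
\end{equation}
Moreover $|q_b|\le6\beta M+3/2\le N$ always. The conditional variance of $\alpha_b$ is $1/4$ for $k=2$, and at most $|t_b|$ for $k=1$. Thus
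\begin{equation}\label{eq:noise}
\ev q_b^2\le C\sigma^{2-k}.
\end{equation}

The network does not see $q_a$ and $q_b$ separately, but it can read them from $y=sq_a-q_b$. Define $\psi$ on the integers by
\[
\psi(si-j)=(i-\tfrac12)j\quad\text{for }-1\le i\le2,\ |j|\le2,\qquad\psi(s/2)=1,
\]
and $\psi=0$ at all other integers. Extend it to $\R$ by linear interpolation. This is consistent because $s\ge6$. Then $\psi(y)=r_aq_b$ unless $|q_b|>2$, and always $|\psi(y)|\le\min\{3,\frac32|q_b|\}$. By \eqref{eq:tail} and $\beta\ge1/N$,
\[
|\ev\psi(y)-\ev[r_aq_b]|\le\beta/1000 .
\]
Bernstein's inequality, \eqref{eq:noise} and $\beta\le\sigma\le1$ give
\[
\prob\Big[\Big|\frac1N\sum_{j=1}^N\psi(y_j)-\ev\psi(y)\Big|>\frac{\beta}{200}\Big]\le2\exp\Big(-\frac{cN\beta^2}{\sigma^{2-k}}\Big).
\]
By \eqref{eq:params} and the definition of $M$,
\[
N\beta^2\ge\frac{N\rho}{g^8M^2}\ge g^2\quad(k=2),\qquad
\frac{N\beta^2}{\sigma}\ge\frac{N\sqrt\rho}{g^{9/2}M^{3/2}}\ge g^3\quad(k=1).
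\]
So we may discard the deviation event for every $(\ell,a,b)$. By \eqref{eq:signal}, we then have $\sum_j\psi(y_j)<N\beta/60$ exactly when $(a,b)$ is not an edge.

Let the block output $1$ if it is active and this inequality holds, and $0$ otherwise. Before quantization, an active block has $y_j=s/2$ for all $j$. The sum is then $N$, and the output is $0$, as required.

\subsection{Realization as a ReLU network}

For integers $a$ and $i$, the indicator of $a=i$ equals
\[
\relu(a-i+1)-2\relu(a-i)+\relu(a-i-1).
\]
The conjunction of two bits $x$ and $x'$ is $\relu(x+x'-1)$. The function $\psi$ has boundedly many breakpoints and half-integer slopes. The sum $\sum_j\psi(y_j)$ lies in $\frac12\Z$, so two ReLUs compute its threshold exactly. Each block therefore has constant depth and width $O(N)$, and all its matrices other than the quantized one have half-integer entries. The blocks are placed in sequence, and skip connections carry $z$, the indicators and the running sum. \qed

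\section{Proof of Theorems \ref{thm:sketch} and \ref{thm:all}}\label{app:sketch}

\begin{proof}[Proof of Theorem \ref{thm:sketch}]
Condition on the random seeds used to draw the sketches. The sketch $\sk_\ell^*$ used by the algorithm is then a function of $S$ and the earlier layers, and $|\sk_\ell^*|\le144\Lambda d_\ell/\gamma^2$. Repeat Steps 1 and 2 of Proposition \ref{prop:transfer} with these sketches and with $\tilde p=\hat p$. Now $\mu_S(\mQ)=\tilde\mu_{\sk^*}(\mQ)$, so the likelihood term in \eqref{eq:markov} vanishes. By \eqref{eq:omega}, the proposition holds with $\gamma^{-2}\sum_\ell d_\ell$ in place of $\kappa_k$. Both conclusions follow as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:all}]
We use the uniform Hadamard distribution from the experiments of \citep{george}. Let $g=\lceil\log N\rceil$, and let $\bm h_1,\dots,\bm h_N\in\{\pm1\}^N$ be the rows of a Hadamard matrix. Write $c_a(\vr)=\bm h_a^\T\vr/\sqrt N$ for the corresponding orthonormal coordinates, and put $\tau^2=10KgM/N$.

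Let $\mathcal K$ be the set of $\vr$ such that $|c_a(\vr)|\le\sqrt{5Kg}$ for all $a$, and $|c_a(\vr)|\le2\tau$ for at least $N/2$ values of $a$. Its volume is at most
\[
2^N(4\tau)^{N/2}\big(2\sqrt{5Kg}\big)^{N/2}=\Big(32\sqrt{50}\,Kg\sqrt{M/N}\Big)^{N/2}<1 .
\]
Its integer translates therefore do not cover $\R^N$, and we can fix $\vw$ such that $\vq-\vw\notin\mathcal K$ for every $\vq\in\Z^N$.

With probability $LM/m$, let $z=(\ell,a)$ be uniform on $[L]\times[N]$. Otherwise let $z=(0,0)$. Block $\ell$ has one quantized neuron, with weights $\vw$. When the block is active, the neuron receives $\bm h_a$ and returns a value $y$, and the block outputs
\[
\min\Big\{1,\ \relu\Big(\frac{|y-\bm h_a^\T\vw|}{\tau\sqrt N}-1\Big)\Big\}.
\]
When the block is inactive, $\bm h_a$ is replaced by $0$. Both $\bm h_a$ and $\bm h_a^\T\vw$ are fixed linear functions of the indicators of $z=(\ell,a)$, so this is a ReLU network. Its unquantized output is $0$.

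Except with probability $2Le^{-cM}$, every block is active on between $1$ and $2M$ calibration points, and this number is its $\lambda$. If $(\ell,a)$ occurs $E_a$ times, then $\bm h_a$ is an eigenvector of $\mH$ with eigenvalue $NE_a+\lambda$. Apply \eqref{eq:guarantee} with $\epsilon'=N^{-4}$ to every $\bm h_a$ in every block. Except with probability $N^{-2}$,
\[
c_a(\vq-\vw)^2\le5Kg\,\frac{\lambda}{NE_a+\lambda}\qquad\text{for all }\ell\text{ and }a.
\]
If $E_a\ge1$, the right side is at most $\tau^2$. So the network outputs $0$ on the calibration set. In all cases the right side is at most $5Kg$. Since $\vq-\vw\notin\mathcal K$, each block has more than $N/2$ indices $a$ with $|c_a(\vq-\vw)|>2\tau$. The network outputs $1$ on these inputs, and their total probability is at least $LM/(2m)$.
\end{proof}

\end{document}
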